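\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[tworuled,linesnumbered,noline,noend]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{\textbf{The Optimal Competitive Ratio of Prophet Trading\\ in Large Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{prophet trading}, a trader with no initial stock and no storage limit meets $n$ buyers and $m$ sellers in uniformly random order. Their prices are i.i.d.\ from a known nonnegative distribution with finite mean, and the trader's expected gain from trade is compared with the offline optimum. Chen, Hu, Wang and Ye proved a competitive ratio of $2$. This is tight for $n=m=1$, and their refined bound still tends to $2$ in large balanced markets.

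We show that the optimal competitive ratio is
\[
1+(\kappa+o(1))\sqrt{1/n+1/m}\qquad\text{as }\min\{n,m\}\to\infty,
\]
with no restriction on $n/m$. The constant $\kappa$ is the value of an explicit Brownian control problem. We do not evaluate it, but we prove $2/75\le\kappa\le\sqrt\pi/2$. For all $n$ and $m$ we also find the exact ratio of a fixed-threshold algorithm. It is at most $1+(1+\pi/2)\sqrt{(n+m+4)/(nm)}$, and it is strictly below the previous bound whenever $n,m\ge2$. Finally, as the other side of the market grows, we lower the limiting guarantee from $1.58$ to $1.343$ for one seller and from $1.76$ to $1.708$ for one buyer. In the latter case no algorithm does better than $1.618$ in the limit.
\end{abstract}

\section{Introduction}

A prophet inequality compares a gambler, who accepts or rejects random offers as they appear, with a prophet who sees them all at the outset. With one item to sell and independent offers, the gambler loses a factor of $2$ in the worst case \cite{KS,SC}. With $k$ items the factor falls to $1+O(1/\sqrt k)$ \cite{Alaei}. This paper determines the effect of market size when the items must be bought before they can be sold.

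\paragraph{Prophet trading model.}
We work in the model of Chen, Hu, Wang and Ye \cite{CHWY}. A trader meets $n$ buyers and $m$ sellers in uniformly random order. Each seller has one item, each buyer wants one, and each quotes a price drawn independently from one known distribution. The trader starts with nothing and answers each quote on the spot. Its \emph{gain from trade} (GFT) is its revenue minus its spending. Let $c_{n,m}$ be the best competitive ratio that an online trader can guarantee against the offline optimum.

The main theorem of \cite{CHWY} states that $c_{n,m}\le R_{n,m}\le2$ for an explicit quantity $R_{n,m}$, recalled in \eqref{eq:old}. The matching lower bound there concerns only $n=m=1$. Since $R_{n,n}\to2$, that theorem leaves open whether a large market helps the trader.

\paragraph{Our contributions.}
Our main result (Theorem~\ref{thm:main}) is that
\[
c_{n,m}=1+(\kappa+o(1))\sqrt{\frac1n+\frac1m}\qquad\text{as }\min\{n,m\}\to\infty .
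\]
The upper bound is uniform over price distributions, and the lower bound applies to every randomized online algorithm. The same constant governs balanced and arbitrarily unbalanced markets. It is defined by the control problem \eqref{eq:kappa} and lies in $[2/75,\sqrt\pi/2]$.

For markets of every size, we compute the exact ratio $R^*_{n,m}$ of a fixed-threshold algorithm (Theorem~\ref{thm:fixed}). It uses the threshold of \cite{CHWY}, but it may hold as many items as there are buyers still to come. It never ends with unsold stock. This is essential, because one unsold item can cost more than the prophet's whole gain. We obtain $R^*_{n,m}<R_{n,m}$ for all $n,m\ge2$. In large markets this algorithm has the optimal order of loss, but with the constant $1.0256\ldots>\kappa$ (Corollary~\ref{cor:fixed}).

When one side has a single agent, extra stock is useless, and we improve the limiting guarantees by other means. The resulting bounds show that $c_{n,m}$, unlike $R_{n,m}$, is not symmetric in $n$ and $m$. Table~\ref{tab:results} collects the results.

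\begin{table}[H]
\caption{Bounds on the optimal competitive ratio $c_{n,m}$}\label{tab:results}
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cccc}
\hline
Parameter & Upper bound in \cite{CHWY} & This paper & Reference\\
\hline
all $n,m$ & $R_{n,m}\le2$ & $\le\min\bigl\{R_{n,m},\,1+\frac{2+\pi}{2}\sqrt{\frac{n+m+4}{nm}}\bigr\}$ & Theorem~\ref{thm:fixed}\\
$\min\{n,m\}\to\infty$ & $\to2$ if $n=m$ & $=1+(\kappa+o(1))\sqrt{\frac1n+\frac1m}$ & Theorem~\ref{thm:main}\\
$m=1$, $n\to\infty$ & $\approx1.58$ & $\le1.343$ & Theorem~\ref{thm:seller}\\
$n=1$, $m\to\infty$ & $\approx1.76$ & between $1.618$ and $1.708$ & Theorem~\ref{thm:buyer}\\
\hline
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest work is \cite{CHWY}, which builds on the trading prophets of Correa et al.\ \cite{TP}. In the latter model a trader with unit capacity may either buy or sell at each price. Aggarwal, Gupta, Wang and Zhao \cite{AGWZ,AGWZ2} allow separate buying and selling prices in independent requests. With initial stock $B_0$ they obtain the ratio $1+O(\sqrt{\log B_0/B_0})$ and the lower bound $1+\Omega(1/\sqrt{B_0})$. Without initial stock their model admits no finite ratio.

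Anunrojwong, Kumar and Kumar \cite{STARS} study unit trades at a single i.i.d.\ price with large storage. They determine regret exponents for fixed distributions from several classes. Their lower bound for an empty start uses the deepest deficit of a random walk and the time at which it occurs, as we do. Our worst-case distribution varies with the market size, and the order of buyers and sellers is a second source of noise. Intermediation with an adversarial order or adversarial prices is studied in \cite{GKL,KL}.

Several of our techniques are borrowed. Comparing an algorithm with the prophet at every quantile is a standard method \cite{CFHOV}, developed into a duality theory by Jiang, Ma and Zhang \cite{JMZ}. Exact guarantees for fixed thresholds with a given supply are due to Arnosti and Ma \cite{AM}. Our passage to the limit follows the weak convergence method of stochastic control \cite{KD}. A Brownian control value, with a similar projection step, appears in work on online discrepancy \cite{JL}. Our upper estimate of $\kappa$ uses a version of re-solving \cite{JK}. The lower estimate charges the trader for its uncertainty about the hindsight shadow price, an idea used by Bray \cite{Bray}.

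\paragraph{Paper organization.}
Section~\ref{sec:pre} sets up notation. Section~\ref{sec:general} treats arbitrary $n$ and $m$, and Section~\ref{sec:large} proves the main theorem. Section~\ref{sec:special} treats one seller and one buyer, and Section~\ref{sec:conclusion} lists open problems. The appendices prove three technical lemmas.

\section{Preliminaries}\label{sec:pre}

Let $n,m\ge1$ and $N=n+m$, and number the agents $1,\dots,N$ in order of arrival. The set $S$ of sellers is a uniformly random $m$-subset of $[N]$, and $s_j=|S\cap[j]|$. The prices $X_1,\dots,X_N$ are i.i.d., nonnegative, integrable and independent of $S$. The trader knows $n$, $m$ and the distribution, and it learns each agent's type and price on arrival. It can sell only items that it has already bought.

\paragraph{Prophet trading.}
Write $\alg$ and $\opt$ for the GFT of an online algorithm and of the best feasible strategy in hindsight. The competitive ratio of the algorithm is the least $c$ such that $\E[\opt]\le c\,\E[\alg]$ for every price distribution. The infimum over all randomized online algorithms is $c_{n,m}$.

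Call an agent an \emph{owner} if it leaves with an item, either as a seller who did not trade or as a buyer who did. If $A$ is the set of owners, the trader's stock after step $j$ is $s_j-|A\cap[j]|$. So $A$ is \emph{feasible} exactly when $|A\cap[j]|\le s_j$ for all $j$, and its GFT is $\sum_{i\in A}X_i-\sum_{i\in S}X_i$. A strategy \emph{clears} if it ends with no stock, that is, if $|A|=m$. The \emph{deficit} of a set $C\subseteq[N]$ is
\[
d(C)=\max_{0\le j\le N}\bigl(|C\cap[j]|-s_j\bigr).
\]
Every feasible set misses at least $d(C)$ elements of $C$, and deleting the $d(C)$ earliest elements makes $C$ feasible.

\paragraph{Price distributions.}
Write $X_i=Q(U_i)$, where $Q$ is the left-continuous quantile function and the $U_i$ are independent and uniform on $(0,1)$. The trader can generate $U_i$ from $X_i$ by randomizing at atoms. Let $\mu$ be the measure on $(0,1)$ with $Q(v)=Q(0+)+\mu((0,v))$. Put $H_u=\{i:U_i>u\}$. The \emph{gain at level $u$} of a strategy is $|A\cap H_u|-|S\cap H_u|$, and its expectation is
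\begin{equation}\label{eq:G}
G(u)=n(1-u)-\E|H_u\setminus A|.
\end{equation}
Since $X_i=Q(0+)+\int\one_{i\in H_u}\,\mu(\mathrm du)$, Fubini's theorem gives
\begin{equation}\label{eq:layers}
\E[\alg]=\int G(u)\,\mu(\mathrm du)\qquad\text{if the strategy clears or }Q(0+)=0.
\end{equation}

\paragraph{Known results.}
Put $\tau=(n+1)/(N+2)$. The algorithm of \cite{CHWY} holds at most one item. It buys from a seller with $U_i\le\tau$ if it has no stock and a buyer remains. It sells to a buyer with $U_i>\tau$ or to the last buyer. By \cite[Lemma~3.3 and Theorem~3.4]{CHWY}, the expected number of buyers who find it in stock is $nm\tau K_{n,m}$, and its ratio is at most
\begin{equation}\label{eq:old}
R_{n,m}=\frac{N+2}{(n+1)(m+1)K_{n,m}}\le2,
\end{equation}
where $K_{n,m}=\int_0^1(1-t)(1-\tau t)^{m-1}(1-(1-\tau)t)^{n-1}\dd t$.

We also use Kac's identity \cite{Kac,Spitzer}. If $Z_0=0,Z_1,\dots,Z_k$ are the partial sums of exchangeable integrable random variables, then
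\begin{equation}\label{eq:kac}
\E\Bigl[\max_{0\le j\le k}Z_j\Bigr]=\sum_{j=1}^k\frac{\E[Z_j^+]}{j}.
\end{equation}

\section{General trading}\label{sec:general}

We first compute the prophet's gain at every level. We then show that an online trader can match it exactly at any one chosen level.

\subsection{The prophet}

Define $M(u)=n(1-u)-\E[d(H_u)]$. Inequality \eqref{eq:tent} below is the level-by-level form of \cite[Lemma~3.1]{CHWY}.

\begin{lemma}\label{lem:prophet}
We have $\E[\opt]=\int M(u)\,\mu(\mathrm du)$ and
\begin{equation}\label{eq:M}
M(u)=\int_0^1\frac{\E[\min\{a_t,b_t\}]}{t}\dd t,
\end{equation}
where $a_t\sim\operatorname{Bin}(m,ut)$ and $b_t\sim\operatorname{Bin}(n,(1-u)t)$ are independent. Moreover,
\begin{equation}\label{eq:tent}
M(u)\le\min\Bigl\{\frac{nm}{n+1}\,u,\ \frac{nm}{m+1}\,(1-u)\Bigr\},
\end{equation}
and the ratio of the two sides tends to $1$ as $u\to0$ and as $u\to1$.
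\end{lemma}

\begin{proof}
The feasible sets are defined by capacities on a chain, so they form a laminar matroid, of rank $m$. The greedy algorithm, run in decreasing order of $U_i$, returns a basis of maximum total price. This basis contains a largest feasible subset of every $H_u$. Its gain at level $u$ is therefore $|H_u\setminus S|-d(H_u)$, and \eqref{eq:layers} gives the first claim.

The sequence $Z_j=|H_u\cap[j]|-s_j$ has exchangeable increments. Generate the arrival order from independent uniform times in $[0,1]$. The number $j(t)$ of arrivals by time $t$ is $\operatorname{Bin}(N,t)$ and is independent of $(Z_j)$. Also $Z_{j(t)}=b_t-a_t$, where $b_t$ counts the arrived buyers in $H_u$ and $a_t$ counts the arrived sellers outside $H_u$. Since $\int_0^1\binom Njt^{j-1}(1-t)^{N-j}\dd t=1/j$, identity \eqref{eq:kac} gives
\[
\E[d(H_u)]=\int_0^1\frac{\E[(b_t-a_t)^+]}{t}\dd t.
\]
Subtracting this from $n(1-u)=\int_0^1t^{-1}\E[b_t]\dd t$ proves \eqref{eq:M}.

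Finally, $\one_{a_t\ge1}\one_{b_t\ge1}\le\min\{a_t,b_t\}\le a_t\one_{b_t\ge1}$. Hence $\E[\min\{a_t,b_t\}]/(ut)$ is at most $m(1-(1-t)^n)$ and tends to this value as $u\to0$. Integration shows that $M(u)/u\le nm/(n+1)$, with equality in the limit. The other bound is symmetric.
\end{proof}

\subsection{The threshold algorithm}

Algorithm~\ref{alg:main} takes quantile thresholds $\tau_i$, each of which may depend on the first $i-1$ agents. They are constant in this section and adaptive in the next.

\begin{algorithm}[ht]
\caption{\sc Threshold trading with stock}\label{alg:main}
$h\leftarrow0$, $\ell\leftarrow n$\tcp*{stock and remaining buyers}
\For{$i=1$ \KwTo $N$}{
 \uIf{\em agent $i$ is a seller}{
  \lIf{\em $U_i\le\tau_i$ and $h<\ell$}{buy and set $h\leftarrow h+1$}
 }
 \Else{
  \lIf{\em $h\ge1$ and ($U_i>\tau_i$ or $h=\ell$)}{sell and set $h\leftarrow h-1$}
  $\ell\leftarrow\ell-1$\;
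 }
}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg:main} clears. With $C=\{i:U_i>\tau_i\}$, its set of owners satisfies $|C\setminus A|=d(C)$.
\end{lemma}

\begin{proof}
The algorithm maintains $h\le\ell$, so it ends with $h=0$. Once $h=\ell$, this equality persists. Feasibility gives $|C\setminus A|\ge d(C)\ge0$, so we may assume that $C\setminus A$ has a last element $j$. This agent is a buyer who finds $h=0<\ell$. Thus $h<\ell$ at all earlier steps as well, and so $A\cap[j]\subseteq C$. The stock after step $j$ is zero, so $|A\cap[j]|=s_j$. It follows that $|C\setminus A|=|C\cap[j]|-s_j\le d(C)$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $0<v\le w<1$. Suppose that a clearing strategy does not distinguish between quantiles in $(0,v]$, nor between quantiles in $(w,1)$. Then
\[
G(u)=\frac uv\,G(v)\quad(u\le v),\qquad G(u)=\frac{1-u}{1-w}\,G(w)\quad(u\ge w).
\]
\end{lemma}

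\begin{proof}
Given $S$, $A$, $H_v$ and $H_w$, the quantiles in $H_w$ are uniform on $(w,1)$ and those outside $H_v$ are uniform on $(0,v]$. The second identity follows at once. For the first, use $|A|=|S|$ to write the gain at level $u$ as $|S\setminus H_u|-|A\setminus H_u|$.
\end{proof}

\begin{theorem}\label{thm:fixed}
For all $n,m\ge1$, Algorithm~\ref{alg:main} with $\tau_i=\tau=(n+1)/(n+m+2)$ has competitive ratio exactly
\[
R^*_{n,m}=\frac{nm}{(n+m+2)\,M(\tau)}.
\]
We have $R^*_{n,m}\le R_{n,m}$, with strict inequality if $n,m\ge2$, and
\[
R^*_{n,m}\le1+\Bigl(1+\frac\pi2\Bigr)\sqrt{\frac{n+m+4}{nm}}.
\]
\end{theorem}

\begin{proof}
Put $P=nm/(N+2)$ and $\Lambda(u)=\min\{u/\tau,(1-u)/(1-\tau)\}$. By \eqref{eq:G} and Lemma~\ref{lem:alg}, $G(\tau)=M(\tau)$. Lemma~\ref{lem:linear} then gives $G(u)=M(\tau)\Lambda(u)$, while \eqref{eq:tent} reads $M(u)\le P\Lambda(u)$. Hence the ratio is at most $P/M(\tau)$. Taking $\mu$ to be a unit mass at $u$ and letting $u\to0$ shows that it equals this value.

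The algorithm of \cite{CHWY} has expected gain $nm\tau(1-\tau)K_{n,m}=P/R_{n,m}$ at level $\tau$. On every realization its gain at this level is at most $|H_\tau\setminus S|-d(H_\tau)$. Thus $P/R_{n,m}\le M(\tau)$. With positive probability all sellers come first and $H_\tau$ is the set of buyers. The two gains are then $1$ and $\min\{n,m\}$, so the inequality is strict if $n,m\ge2$.

For the last bound, take $u=\tau$ in \eqref{eq:M}. The variables $a_t$ and $b_t$ stochastically dominate independent variables $a\sim\operatorname{Bin}(m,Pt/m)$ and $b\sim\operatorname{Bin}(n,Pt/n)$. Both have mean $Pt$, and
\[
\operatorname{Var}(a-b)=Pt\Bigl(2-\frac{Nt}{N+2}\Bigr)\le\frac{N+4}{N+2}\,Pt(2-t).
\]
Now $\E[\min\{a,b\}]=Pt-\frac12\E|a-b|$ and $\int_0^1\sqrt{(2-t)/t}\dd t=1+\pi/2$. The Cauchy--Schwarz inequality therefore gives
\[
1-\frac1{R^*_{n,m}}=1-\frac{M(\tau)}P\le\frac12\Bigl(1+\frac\pi2\Bigr)\sqrt{\frac{N+4}{nm}}.
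\]
Multiplying by $R^*_{n,m}\le2$ finishes the proof.
\end{proof}

\section{Large-market trading}\label{sec:large}

Throughout this section, limits are taken along an arbitrary sequence of pairs $(n,m)$ with $\min\{n,m\}\to\infty$. Put
\[
\lambda=\frac{nm}N,\qquad\rho=\frac nN,\qquad\delta=\frac{\sqrt\lambda}N,\qquad u_x=\rho+\delta x.
\]
Then $\frac12\min\{n,m\}\le\lambda\le\min\{n,m\}$, and
\begin{equation}\label{eq:scale}
n(1-u_x)=\lambda-\rho x\sqrt\lambda,\qquad mu_x=n(1-u_x)+x\sqrt\lambda.
\end{equation}
In particular, for fixed $x$ we eventually have $u_x\in(0,1)$. Expected supply and demand balance at the level $\rho$, where both equal $\lambda$.

\subsection{The limiting control problem}

Let $W$ be a standard Brownian motion on $[0,1]$, let $B$ be an independent standard Brownian bridge, and put $Y=W+B$. They will describe the noise in the prices and in the arrival order, respectively. Let $(\mathcal F_t)$ be the completed natural filtration of $(W,B)$. A \emph{control} is a progressively measurable real process $\theta$ with $\|\theta\|=\E\int_0^1|\theta_t|\dd t<\infty$. Write $\Theta_t=\int_0^t\theta_s\dd s$, and define
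\begin{equation}\label{eq:J}
J_\theta(x)=\E\Bigl[\int_0^1(\theta_t-x)^+\dd t+\max_{0\le t\le1}(Y_t-\Theta_t)\Bigr],\qquad
D(x)=\E\Bigl[\max_{0\le t\le1}(Y_t-xt)\Bigr].
\end{equation}
The control stands for the threshold $u_{\theta_t}$ at time $t$. In units of $\sqrt\lambda$, the two terms of $J_\theta(x)$ count agents above level $u_x$ who fail the threshold and agents who find the stock empty. The prophet misses $D(x)$ agents above that level. Put $r_\theta=J_\theta-D$ and
\begin{equation}\label{eq:kappa}
\kappa=\inf_\theta\,\sup_{x\in\mathbb R}\,r_\theta(x).
\end{equation}

\begin{theorem}\label{thm:main}
As $\min\{n,m\}\to\infty$, the optimal competitive ratio of prophet trading is
\[
c_{n,m}=1+(\kappa+o(1))\sqrt{\frac1n+\frac1m}.
\]
\end{theorem}

We begin by computing $D$. Let $\xi$ be a standard normal variable and put $\sigma(t)=\sqrt{(2-t)/t}$. On a uniform grid, $Y_t-xt$ has exchangeable increments, and $Y_t/t$ has the law of $\sigma(t)\xi$. So \eqref{eq:kac} expresses the expected maximum over the grid as a Riemann sum of a decreasing integrable function. Refining the grid gives
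\begin{equation}\label{eq:D}
D(x)=\int_0^1\E[(\sigma(t)\xi-x)^+]\dd t.
\end{equation}
Thus $D$ is continuous, $D(-x)=D(x)+x$, and $D(x)\to0$ as $x\to\infty$.

\begin{lemma}\label{lem:kappa}
We have $2/75\le\kappa\le\sqrt\pi/2$.
\end{lemma}

Call a control \emph{simple} if there are times $0=t_0<\dots<t_p=1$ and bounded continuous functions $f_k$ such that $\theta_t=f_k((W,B)|_{[0,t_k]})$ for $t\in[t_k,t_{k+1})$. The next lemma supplies both the algorithm and the hard instance.

\begin{lemma}\label{lem:game}
Let $\epsilon>0$.
\begin{enumerate}[(a)]
\item Some simple control satisfies $\sup_xr_\theta(x)\le\kappa+\epsilon$.
\item Some compactly supported probability measure $\nu$ on $\mathbb R$ satisfies $\int r_\theta\dd\nu\ge\kappa-\epsilon$ for every control $\theta$.
\end{enumerate}
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:kappa} and~\ref{app:game}.

\subsection{From markets to controls}

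Define $W^N$ and $B^N$ by linear interpolation from
\[
W^N_{j/N}=\frac{|H_\rho\cap[j]|-jm/N}{\sqrt\lambda},\qquad B^N_{j/N}=\frac{jm/N-s_j}{\sqrt\lambda},
\]
and put $Y^N=W^N+B^N$. Let $\mathcal G_i$ be generated by the trader's random seed and the types and quantiles of the first $i$ agents.

Fix $L>0$. A \emph{discrete control} $\theta^N$ takes a $\mathcal G_{i-1}$-measurable value $\vartheta_i\in[-L,L]$ on each interval $[(i-1)/N,i/N)$. Let $\Theta^N$ be its integral, and define $J^N(x)$ as in \eqref{eq:J} with $(Y^N,\theta^N)$ in place of $(Y,\theta)$. The \emph{discretization} of a simple control with all $|f_k|\le L$ is given by
\[
\vartheta_i=f_k\bigl((W^N,B^N)|_{[0,t_k]}\bigr)\qquad\text{when }t_k\le(i-1)/N<t_{k+1}.
\]

\begin{lemma}\label{lem:count}
Let $C$ be a random set with $H_{u_L}\subseteq C\subseteq H_{u_{-L}}$ and $\{i\in C\}\in\mathcal G_i$ for all $i$. Define a discrete control by $\P(i\notin C\mid\mathcal G_{i-1})=\rho+\delta\vartheta_i$. For $|x|\le L$, the quantity
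\[
\Delta=\lambda^{-1/2}\,\E\bigl[|H_{u_x}\setminus C|+d(C)\bigr]-J^N(x)
\]
is at least $-\sqrt{8L}\,\lambda^{-1/4}$. If $C=\{i:U_i>\rho+\delta\vartheta_i\}$, then $|\Delta|\le\sqrt{8L}\,\lambda^{-1/4}$.
\end{lemma}

\begin{proof}
We have $\P(i\in H_{u_x}\setminus C\mid\mathcal G_{i-1})\ge\delta(\vartheta_i-x)^+$, with equality in the threshold case. Summing over $i$ gives $\E|H_{u_x}\setminus C|\ge\sqrt\lambda\,\E\int_0^1(\theta^N_t-x)^+\dd t$, again with equality in that case. Next,
\[
|C\cap[j]|-s_j-\sqrt\lambda\,\bigl(Y^N_{j/N}-\Theta^N_{j/N}\bigr)=\sum_{i\le j}\bigl(\one_{i\in C}-\one_{U_i>\rho}+\delta\vartheta_i\bigr)
\]
is a martingale. The two indicators agree unless $u_{-L}<U_i\le u_L$, so its final variance is at most $2L\delta N=2L\sqrt\lambda$. By Doob's inequality, its expected maximum modulus is at most $\sqrt{8L}\,\lambda^{1/4}$. Since $Y^N-\Theta^N$ is linear between grid points, the same bound holds for $\E\bigl|d(C)-\sqrt\lambda\max_t(Y^N_t-\Theta^N_t)\bigr|$.
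\end{proof}

\begin{lemma}\label{lem:limit}
\begin{enumerate}[(a)]
\item For the discretization of a simple control $\theta$, we have $J^N\to J_\theta$ uniformly on $[-L,L]$.
\item For any sequence of discrete controls and any probability measure $\nu$ on $[-L,L]$,
\[
\liminf\int J^N\dd\nu\ge\inf_\theta\int J_\theta\dd\nu.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:limit}. Applying Lemmas~\ref{lem:count} and~\ref{lem:limit}(a) to the constant control $x$ gives
\begin{equation}\label{eq:dlimit}
\lambda^{-1/2}\,\E[d(H_{u_x})]\to D(x)\qquad\text{uniformly for }|x|\le L.
\end{equation}
The convergence is uniform because the left side is monotone in $x$ and $D$ is continuous.

\subsection{The optimal ratio}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon\in(0,\kappa)$ and note that $1/\lambda=1/n+1/m$. By \eqref{eq:G}, every strategy satisfies
\begin{equation}\label{eq:regret}
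M(u)-G(u)=\E|H_u\setminus A|-\E[d(H_u)].
\end{equation}

\emph{Upper bound.} Take the simple control of Lemma~\ref{lem:game}(a), and choose $L$ with all $|f_k|\le L$ and $D(L)\le\epsilon$. Run Algorithm~\ref{alg:main} with $\tau_i=\rho+\delta\vartheta_i$, where the $\vartheta_i$ form the discretization of this control. Lemma~\ref{lem:alg} gives $|H_u\setminus A|\le|H_u\setminus C|+d(C)$. Hence, by Lemmas~\ref{lem:count} and~\ref{lem:limit}(a),
\begin{equation}\label{eq:missed}
\E|H_{u_x}\setminus A|\le(J_\theta(x)+o(1))\sqrt\lambda\qquad\text{uniformly for }|x|\le L.
\end{equation}
By \eqref{eq:scale} and \eqref{eq:dlimit}, $M(u_x)=(1+o(1))\lambda$ uniformly on this range. Together with \eqref{eq:regret}, this shows that
\begin{equation}\label{eq:dominate}
G(u)\ge\Bigl(1-\frac{\kappa+2\epsilon+o(1)}{\sqrt\lambda}\Bigr)M(u)
\end{equation}
uniformly for $u\in[u_{-L},u_L]$. At the two endpoints, \eqref{eq:G}, \eqref{eq:scale} and \eqref{eq:missed} give
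\begin{align*}
n(1-u_L)-G(u_L)&\le\bigl(r_\theta(L)+D(L)+o(1)\bigr)\sqrt\lambda,\\
mu_{-L}-G(u_{-L})&\le\bigl(r_\theta(-L)+D(-L)-L+o(1)\bigr)\sqrt\lambda.
\end{align*}
Since $D(-L)-L=D(L)$, both right sides are at most $(\kappa+2\epsilon+o(1))\sqrt\lambda$. Both $n(1-u_L)$ and $mu_{-L}$ equal $(1+o(1))\lambda$. By Lemma~\ref{lem:linear}, $G(u)/(1-u)$ is constant for $u\ge u_L$, and $G(u)/u$ is constant for $u\le u_{-L}$. As $M(u)\le\min\{mu,n(1-u)\}$, inequality \eqref{eq:dominate} holds uniformly on all of $(0,1)$.

Neither $G$ nor $M$ depends on the price distribution. Integrating \eqref{eq:dominate} against $\mu$ therefore yields $c_{n,m}\le1+(\kappa+2\epsilon+o(1))/\sqrt\lambda$.

\emph{Lower bound.} Take $\nu$ from Lemma~\ref{lem:game}(b), and choose $L$ so that $[-L,L]$ contains its support. Let $\mu$ be the image of $\nu$ under $x\mapsto u_x$, and use the price distribution with $Q(v)=\mu((0,v))$. Here $Q(0+)=0$, so \eqref{eq:layers} applies whether or not the trader clears.

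For each $(n,m)$ take any online algorithm, let $A$ be its set of owners, and put
\[
C=H_{u_L}\cup(A\cap H_{u_{-L}}).
\]
This set satisfies the hypotheses of Lemma~\ref{lem:count}. For $|x|\le L$, the set $H_{u_x}\setminus A$ is the disjoint union of $H_{u_x}\setminus C$ and $C\setminus A$. Feasibility gives $|C\setminus A|\ge d(C)$. By \eqref{eq:dlimit}, \eqref{eq:regret} and Lemmas~\ref{lem:count} and~\ref{lem:limit}(b),
\[
\frac{\E[\opt]-\E[\alg]}{\sqrt\lambda}\ge\int(J^N-D)\dd\nu-o(1)\ge\kappa-\epsilon-o(1).
\]
Since $\E[\opt]=(1+o(1))\lambda$, we obtain $c_{n,m}\ge1+(\kappa-\epsilon-o(1))/\sqrt\lambda$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:fixed}
As $\min\{n,m\}\to\infty$,
\[
R^*_{n,m}=1+\Bigl(\frac{2+\pi}{2\sqrt{2\pi}}+o(1)\Bigr)\sqrt{\frac1n+\frac1m},
\qquad\text{where}\quad\frac{2+\pi}{2\sqrt{2\pi}}=1.0256\ldots>\kappa.
\]
\end{corollary}

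\begin{proof}
We have $|\tau-\rho|\le1/N$, so $\tau=u_x$ with $|x|\le\lambda^{-1/2}$. By \eqref{eq:scale} and \eqref{eq:dlimit}, $M(\tau)=\lambda-(D(0)+o(1))\sqrt\lambda$. Also $nm/(N+2)=\lambda-O(1)$, and \eqref{eq:D} gives $D(0)=(1+\pi/2)/\sqrt{2\pi}$. The comparison with $\kappa$ follows from Lemma~\ref{lem:kappa}.
\end{proof}

\section{Special cases}\label{sec:special}

For balanced trading, Theorem~\ref{thm:main} gives $c_{n,n}=1+(\sqrt2\,\kappa+o(1))/\sqrt n$. The other two special cases of \cite{CHWY} lie outside that theorem, and we treat them directly. Write $\bar X=\E[X_1]$.

\subsection{Single-seller trading}

We use the i.i.d.\ prophet inequality of Correa et al.\ \cite{CFHOV}: for finitely many i.i.d.\ nonnegative integrable rewards, some stopping rule earns at least $0.745$ times their expected maximum. The averaging over the seller's position follows \cite[Theorem~4.4]{CHWY}.

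\begin{theorem}\label{thm:seller}
For every $n\ge1$, we have $1/c_{n,1}\ge0.745\,(1-\ln(n+1)/n)$. In particular, $\limsup_{n\to\infty}c_{n,1}<1.343$.
\end{theorem}

\begin{proof}
The number $q$ of buyers after the seller is uniform on $\{0,\dots,n\}$ and is known when the seller arrives. If $q=0$, do nothing. Otherwise let $X'_0,\dots,X'_q$ be the prices of the seller and of these buyers, and put $Z_i=(X'_i-\bar X)^+$. Given $q$, the prophet's expected GFT is
\[
V_q=\E\Bigl[\max_{0\le i\le q}X'_i\Bigr]-\bar X\le\E\Bigl[\max_{0\le i\le q}Z_i\Bigr]\le\frac{q+1}q\,\E\Bigl[\max_{0\le i<q}Z_i\Bigr],
\]
where the last step uses symmetry.

Apply the rule of \cite{CFHOV} to $Z_0,\dots,Z_{q-1}$. If it stops at a positive reward, make that agent the owner; for the seller this means not buying. Otherwise make the last buyer the owner. The owner's expected price is $\bar X$ plus the expected reward of the rule, so the expected GFT is at least $0.745\,\frac q{q+1}V_q$. Both $q/(q+1)$ and $V_q$ are nondecreasing in $q$. Chebyshev's sum inequality and the bound $\frac1n\sum_{q=1}^n\frac q{q+1}\ge1-\ln(n+1)/n$ finish the proof.
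\end{proof}

\subsection{Single-buyer trading}

Chen et al.\ \cite{CHWY} ask for adaptive algorithms in this case. The trader faces a stopping problem with a random horizon; see \cite{GMS} for that topic. We use a threshold that rises as the sellers run out.

\begin{theorem}\label{thm:buyer}
For every $m\ge1$,
\[
c_{1,m}\le1+\frac{1+\sqrt{1+2(m+1)^2}}{2(m+1)},
\]
and this bound tends to $1+1/\sqrt2<1.708$. Moreover, $\liminf_{m\to\infty}c_{1,m}\ge(1+\sqrt5)/2>1.618$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\alpha\in[1,\sqrt2)$ solve $\alpha^2+2\alpha/(m+1)=2$, and put $\gamma=\alpha/(1+\alpha)$. The stated bound is $1/\gamma$. Number the sellers $m,m-1,\dots,1$ in order of arrival, so that seller $j$ precedes the buyer with probability $j/(m+1)$. Before the buyer arrives, buy from the first seller $j$ whose quantile is at most $p_j=\alpha/(j+\alpha)$. Sell this item to the buyer at any price. With $w_j=\prod_{i=j+1}^m(1-p_i)$,
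\[
(m+1)\,G(u)=\sum_{j=1}^mjw_j\bigl(\min\{u,p_j\}-up_j\bigr).
\]
It suffices to show that $G\ge\gamma M$. We have $jw_j=(j+\alpha)w_{j-1}$, and $w_j\le(j+1)/(m+1)$ because $\alpha\ge1$. Telescoping $jw_j$ and $j(j-1)w_j$ gives
\[
\sum_{j=1}^mw_{j-1}=\frac m{1+\alpha},\qquad\sum_{j=1}^m(j-1)w_{j-1}=\frac{m(m-1)}{2+\alpha}.
\]
If $u\le p_m$, then the choice of $\alpha$ and \eqref{eq:tent} give
\[
G(u)=\frac u{m+1}\sum_{j=1}^mjw_{j-1}=\frac{mu}{m+1}\Bigl(\frac1{1+\alpha}+\frac{m-1}{2+\alpha}\Bigr)=\frac{\gamma mu}2\ge\gamma M(u).
\]

Now let $u>p_m$. The prophet gains at level $u$ exactly when the buyer is in $H_u$ and some earlier seller is not. Hence
\begin{align*}
(m+1)\,M(u)&=m(1-u)-\frac{(1-u)^2}u\bigl(1-(1-u)^m\bigr),\\
(m+1)\,G(u)&=\gamma m(1-u)-\sum_{j=1}^mjw_j(p_j-u)^+.
\end{align*}
Put $z=\alpha(1-u)/u<m$ and $k=\lfloor z\rfloor$. Then $p_j-u=u(z-j)/(j+\alpha)$. By the AM--GM inequality, $\sum_{j\ge1}j(z-j)^+=k(k+1)(3z-2k-1)/6\le z^3/6$. Since $(1+\alpha)^2<6$,
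\[
\sum_{j=1}^mjw_j(p_j-u)^+\le\frac{uz^3}{6(m+1)}\le\frac{\alpha^2}6\cdot\frac{(1-u)^2}u\le\gamma^2\,\frac{(1-u)^2}u.
\]
Finally, $1-(1-u)^m\ge1-(1+\alpha/m)^{-m}\ge\gamma$. So $G(u)\ge\gamma M(u)$ in this case too.

\emph{Lower bound.} Put $\beta=(\sqrt5-1)/2$. Let the price be $0$ with probability $\epsilon$, be $2$ with probability $\beta m\epsilon$, and be $1$ otherwise. Fix $m$ and let $\epsilon\to0$. Lemma~\ref{lem:prophet} gives
\[
\E[\opt]=\epsilon m\Bigl(\frac12+\frac{\beta m}{m+1}\Bigr)+o(\epsilon).
\]
An optimal online trader may be taken to be deterministic and to buy at most once, before the buyer arrives. A purchase at price $y$ earns $\bar X-y\le1-y+\beta m\epsilon$ in expectation.

Suppose that the trader buys from the $k$-th arriving seller when the first $k$ agents are sellers with price $1$. Put $k=m$ if it never buys on such a history, and let $s=1-k/(m+1)$. Purchases at positive prices contribute at most $\beta m\epsilon s+O(\epsilon^2)$. A purchase at price $0$ after the $k$-th seller requires two prices different from $1$, which has probability $O(\epsilon^2)$. Up to $O(\epsilon^2)$, the expected GFT is therefore at most
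\[
\epsilon\sum_{i=1}^k\Bigl(1-\frac i{m+1}\Bigr)+\beta m\epsilon s\le\epsilon(m+1)\Bigl(\frac{1-s^2}2+\beta s\Bigr)\le\epsilon(m+1)\,\frac{1+\beta^2}2.
\]
Letting $\epsilon\to0$ and then $m\to\infty$ gives the lower bound $(1+2\beta)/(1+\beta^2)=(1+\sqrt5)/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With i.i.d.\ prices from a known distribution and a uniformly random order, the worst-case cost of trading online vanishes once both sides of the market are large. To leading order it is $\kappa\sqrt{1/n+1/m}$. This term is symmetric in $n$ and $m$, although the optimal ratio itself is not. A fixed threshold attains the right order, and adaptive thresholds attain the right constant.

The numerical value of $\kappa$ remains open, and our two estimates of it are far apart. Our argument also gives no rate for the $o(1)$ term in Theorem~\ref{thm:main}. A further problem is to find the exact limiting ratios for one seller and for one buyer.

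\appendix

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

\begin{proof}
\emph{Upper bound.} Take $\theta_t=\int_0^t(1-s)^{-1}\dd W_s$ for $t<1$. This variable is centered Gaussian with variance $t/(1-t)\le\sigma(1-t)^2$. So $\|\theta\|<\infty$, and \eqref{eq:D} gives $\E\int_0^1(\theta_t-x)^+\dd t\le D(x)$ for every $x$.

Moreover, $W_t-\Theta_t=(1-t)\theta_t$ is a standard Brownian bridge independent of $B$. Thus $Y-\Theta$ is $\sqrt2$ times a standard bridge, and its expected maximum is $\sqrt2\int_0^\infty e^{-2y^2}\dd y=\sqrt\pi/2$. Hence $r_\theta(x)\le\sqrt\pi/2$ for all $x$.

\emph{Lower bound.} Let $\theta$ be any control. Let $\eta_t$ be the right derivative of the least concave majorant of $Y$. The function $Y_t-xt$ attains its maximum at $T=\operatorname{Leb}\{t:\eta_t>x\}$, and this maximum equals $\int_0^1(\eta_t-x)^+\dd t$. Bounding $\max_t(Y_t-\Theta_t)$ below by $Y_T-\Theta_T$ gives
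\[
r_\theta(x)\ge\E\int_0^1\Bigl((x-\theta_t)^+\one_{\eta_t>x}+(\theta_t-x)^+\one_{\eta_t\le x}\Bigr)\dd t.
\]
Let a bar denote projection onto $[-3,3]$. Integrating over $x\in[-3,3]$ yields
\[
6\sup_xr_\theta(x)\ge\frac12\,\E\int_0^1(\bar\eta_t-\bar\theta_t)^2\dd t.
\]
Put $I=\E\int_0^1\bar\eta_t(W_1-W_t)\dd t$. Since $W_1-W_t$ is centered and independent of $\mathcal F_t$, replacing $\bar\eta_t$ by $\bar\eta_t-\bar\theta_t$ does not change $I$. Also $\E\int_0^1(W_1-W_t)^2\dd t=1/2$. The Cauchy--Schwarz inequality now gives $\sup_xr_\theta(x)\ge I^2/6$.

It remains to show that $I\ge2/5$. The reversed pair $(W_{1-t}-W_1,B_{1-t})_t$ has the law of $(W,B)$. Reversal replaces $\eta_t$ by $-\eta_{1-t}$ for almost every $t$, and it replaces $W_1-W_t$ by $-W_{1-t}$. Therefore $I=\E\int_0^1\bar\eta_tW_t\dd t$. Adding the two expressions for $I$ gives $2I=\int_0^1\E[W_1\bar\eta_t]\dd t$.

The variable $\eta_t-W_1$ is a function of $(Y_s-sW_1)_s$, so it is independent of $W_1$. Gaussian integration by parts gives $\E[W_1\bar\eta_t]=\P(|\eta_t|<3)$. Let $V$ be uniform on $(0,1)$ and independent of everything else. By \eqref{eq:D}, $\E[(\eta_V-x)^+]=D(x)=\E[(\sigma(V)\xi-x)^+]$ for all $x$. So $\eta_V$ has the law of $\sigma(V)\xi$, and
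\[
2I=\P(|\sigma(V)\xi|<3)=\P\Bigl(V>\frac{2\xi^2}{9+\xi^2}\Bigr)\ge1-\E\Bigl[\frac{2\xi^2}{9+\xi^2}\Bigr]\ge\frac45.
\]
The last step is Jensen's inequality for the concave function $y\mapsto2y/(9+y)$. Hence $\kappa\ge(2/5)^2/6=2/75$.
\end{proof}

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}

\begin{proof}
(a) We have $|r_\theta(x)-r_{\theta'}(x)|\le2\|\theta-\theta'\|$ for every $x$. Bounded adapted step processes are dense among controls in this norm. Each $\mathcal F_{t_k}$-measurable value of such a process is an $L^1$ limit of bounded continuous functions of $(W,B)|_{[0,t_k]}$. So simple controls are dense, and (a) follows.

(b) Put $e_\theta=\E[\max_t(Y_t-\Theta_t)]$. Using $D(-x)=D(x)+x$, we can write
\begin{align}
r_\theta(x)&=e_\theta+\E\int_0^1(\theta_t-x)^+\dd t-D(x)\label{eq:right}\\
&=e_\theta+\E[\Theta_1]+\E\int_0^1(x-\theta_t)^+\dd t-D(-x).\label{eq:left}
\end{align}
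Thus $r_\theta$ extends continuously to $[-\infty,\infty]$. The probability measures on this interval form a weakly compact convex set. The map $(\nu,\theta)\mapsto\int r_\theta\dd\nu$ is affine and continuous in $\nu$, and convex and continuous in $\theta$. Under these conditions Sion's minimax theorem \cite{Sion} allows the maximum over $\nu$ and the infimum over $\theta$ to be exchanged. So some $\nu_0$ satisfies $\int r_\theta\dd\nu_0\ge\kappa$ for every $\theta$.

Choose $L>0$ with $D(L)\le\epsilon$. By \eqref{eq:right}, $r_\theta(L)\ge r_\theta(x)-\epsilon$ for $x\ge L$. By \eqref{eq:left}, $r_\theta(-L)\ge r_\theta(x)-\epsilon$ for $x\le-L$. The image of $\nu_0$ under projection onto $[-L,L]$ is the required measure.
\end{proof}

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

We first record that
\begin{equation}\label{eq:clt}
(W^N,B^N)\Rightarrow(W,B)\ \text{ in }C[0,1]^2,\qquad\sup_N\E\Bigl[\max_t|Y^N_t|^2\Bigr]<\infty.
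\end{equation}
The processes $W^N$ and $B^N$ are independent. The increments of $W^N$ are i.i.d.\ and centered, have variance $1/N$, and are bounded by $\lambda^{-1/2}$. So Donsker's theorem for triangular arrays applies. The increments of $B^N$ are a uniformly random permutation of numbers with sum $0$, sum of squares $1$, and maximum modulus tending to $0$. The partial sums of such a permutation converge to a Brownian bridge \cite[Theorem~24.1]{Bill}. Neither fact requires any condition on $n/m$.

For the moment bound, note that $W^N_{j/N}$ and $B^N_{j/N}$ are centered with variance at most $1$. Apply Doob's inequality to $W^N$, to the martingale $B^N_{j/N}/(1-j/N)$ for $j\le N/2$, and to the same martingale for the reversed arrival order.

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
(a) Rounding the times $t_k$ to the grid changes the cost by $O(pL/N)$. Apart from this error, $J^N(x)$ is the expectation of a fixed continuous functional of $(W^N,B^N)$, bounded by $\max_t|Y^N_t|+3L$. So \eqref{eq:clt} gives $J^N(x)\to J_\theta(x)$. All these functions are $1$-Lipschitz in $x$, which makes the convergence uniform on $[-L,L]$.

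(b) Let $\mathcal K\subset C[0,1]$ be the compact convex set of $L$-Lipschitz functions that vanish at $0$. Put $\varphi(z)=\int(z-x)^+\nu(\mathrm dx)$ and
\[
\Psi(y,f)=\int_0^1\varphi(f'(t))\dd t+\max_t\,(y(t)-f(t))
\]
for $f\in\mathcal K$ and continuous $y$ with $y(0)=0$. Since $\varphi$ is convex, the first term is the supremum of its values on the piecewise linear interpolants of $f$. Hence $\Psi$ is lower semicontinuous. It is also nonnegative and convex in $f$, and $\int J^N\dd\nu=\E[\Psi(Y^N,\Theta^N)]$.

Pass to a subsequence that realizes the lower limit. By \eqref{eq:clt} and the compactness of $\mathcal K$, a further subsequence satisfies $(W^N,B^N,\Theta^N)\Rightarrow(W,B,\Theta)$ for some $\mathcal K$-valued $\Theta$. Then
\begin{equation}\label{eq:lsc}
\liminf\int J^N\dd\nu\ge\E[\Psi(Y,\Theta)].
\end{equation}

We next show that $\Theta$ does not anticipate the noise. Fix $t<1$ and let
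\[
\Xi=\Bigl(W_s-W_t,\ B_s-\frac{1-s}{1-t}B_t\Bigr)_{t\le s\le1}.
\]
We claim that $\Xi$ is independent of $((W,B)|_{[0,t]},\Theta_t)$. Define $\Xi^N$ in the same way from $(W^N,B^N)$, and put $j=\lceil Nt\rceil$. The pair $((W^N,B^N)|_{[0,t]},\Theta^N_t)$ is $\mathcal G_j$-measurable. Starting $\Xi^N$ at $j/N$ instead of $t$ changes it by an amount that tends to $0$ in probability, so we may do so. Its first component is then independent of $\mathcal G_j$ and $S$ jointly.

Given $\mathcal G_j$, the remaining agents are in uniformly random order. The numbers of sellers and buyers among them are
\[
\Bigl(1-\frac jN\Bigr)m+\sqrt\lambda\,B^N_{j/N}\qquad\text{and}\qquad\Bigl(1-\frac jN\Bigr)n-\sqrt\lambda\,B^N_{j/N}.
\]
Divided by $m$ and $n$, respectively, both tend to $1-t$ in probability. Up to a linear change of time, the second component of $\Xi^N$ is the analogue of $B^N$ for this residual market, multiplied by a factor that tends to $\sqrt{1-t}$ in probability. The convergence \eqref{eq:clt} holds along every sequence of markets in which both sides grow. Hence the conditional law of $\Xi^N$ given $\mathcal G_j$ converges in probability to the law of $\Xi$. This proves the claim.

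Finally, let $\widehat\Theta=\E[\Theta\mid W,B]$, which takes values in $\mathcal K$. The path $(W,B)|_{[0,t]}$ and $\Xi$ together generate the same $\sigma$-field as $(W,B)$. So the claim gives $\widehat\Theta_t=\E[\Theta_t\mid\mathcal F_t]$ almost surely. Thus $\widehat\Theta$ is adapted and $L$-Lipschitz, and its upper left derivative $\hat\theta$ is a control with integral $\widehat\Theta$. Jensen's inequality yields
\[
\E[\Psi(Y,\Theta)]\ge\E[\Psi(Y,\widehat\Theta)]=\int J_{\hat\theta}\dd\nu.
\]
Together with \eqref{eq:lsc}, this proves (b).
\end{proof}

\end{document}
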